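# Nearly optimal tests for a specified row covariance in wide data matrices, at the cost of a bounded number of rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an $n\times p$ normal data matrix has $p\ge n$, tests of row covariance that are invariant to linear transformations of the columns have trivial power. Other tests with a constant type I error rate exist, but the best of them depends on the unknown column covariance. We show that not knowing the eigenvalues of this covariance costs at most a bounded number of rows. For each level $\alpha$ and tolerance $\eta>0$ there is an integer $k$, depending on nothing else, with the following property. For any $p\ge n>k$ and any specified alternative row covariance, an explicit randomized test has exact level $\alpha$ and, at every column covariance, falls at most $\eta$ short of the power of any similar test that uses $n-k$ rows and knows the column eigenvalues, but not the eigenvectors. No upper bound is placed on $p$, on the condition number, or on the size of the alternative. The result extends to left-spherical errors of full row rank, with rotation tests as the competitors. It is false with $k=0$.

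## 1 Introduction

Suppose that, after removal of a regression mean, a data matrix follows the model
$$Y\sim N_{n\times p}(0,\Sigma\otimes\Psi),$$
and that we want to test $H:\Psi=I$ without assumptions on the column covariance $\Sigma$. Hoff (2016) studied the tests that are invariant under all nonsingular linear transformations of the columns. He showed that such a test can be useful only against restricted alternatives, and that for $p\ge n$ it is useless even against a single one. This leaves open how well a given row covariance can be detected in a wide matrix.

Most tests for wide matrices use the Gram matrix $W=YY^T$. Efron (2009) and Muralidharan (2010) proposed such tests and described how $\Sigma$ affects them. Later analyses restrict $\Sigma$ or the dimensions. Pan, Gao and Yang (2014) take $p$ proportional to $n$. Chen and Liu (2018) obtain a rate-optimal test for a large entry of $\Psi$ when $\Sigma$ is weakly sparse and well conditioned. Hounyo, Kao and Kim (2026) treat a stationary, short-memory $\Sigma$ with proportional dimensions.

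The best use of $W$ depends on the $p$ eigenvalues of $\Sigma$, while the data supply only $n$ sample eigenvalues. We ask whether one test can nevertheless do as well, at every $\Sigma$, as the test designed for its eigenvalues. At equal sample sizes it cannot. However, it comes within any given tolerance once the competitor is denied a fixed number of rows, and this number does not depend on $n$, $p$, $\Sigma$ or $\Psi$. The comparison is in the spirit of the deficiency of Hodges and Lehmann (1970).

Several ingredients come from other settings. Exact inference from left-sphericity and calibration by random rotations are developed in Läuter, Glimm and Kropf (1998) and Langsrud (2005). Our scores are a smoothed form of the eigenvalue adjustment of Stein (1986). The smoothing is close to that of Ledoit and Wolf (2022), with the nearest-neighbor bandwidths of Breiman, Meisel and Purcell (1977). The power involves the integral of a cubed spectral density, as does the free Fisher information of Voiculescu (1993). The closest antecedent of our upper bound is the monotonicity of that information under free compression, proved by Shlyakhtenko and Tao (2022). Their result concerns limiting spectral distributions, whereas the argument here applies to an arbitrary finite set of eigenvalues.

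In the next section we define the power envelope, state the main theorem, and show that some allowance of rows is necessary. Section 3 constructs the test for alternatives near the null, and Section 4 bounds its power from below. Section 5 gives a matching upper bound for tests that omit $k$ rows. Section 6 treats the remaining alternatives and completes the proof. Section 7 discusses limitations and open questions.

## 2 Rotation tests and their power envelope

We work with the model $Y=\Psi^{1/2}Z$, where $Z$ is $n\times p$, has rank $n$ almost surely, and is left-spherical: $OZ\overset d=Z$ for all orthogonal $O\in\mathcal O_n$. For $p\ge n$ this includes the normal and the nondegenerate elliptically contoured models with any nonsingular $\Sigma$. A regression mean is handled by passing to residual contrasts (Hoff, 2016, Section 2.2). We can write
$$W=\Psi^{1/2}W_0\Psi^{1/2},\qquad W_0=ZZ^T=U\Lambda U^T,\tag{1}$$
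where $U$ is uniform on $\mathcal O_n$ and independent of $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

A *level-$\alpha$ rotation test* is a function $\phi(W)\in[0,1]$ such that $\int\phi(OWO^T)\,dO\le\alpha$ for every $W$. It is *exact* if equality always holds, in which case it has size $\alpha$ under every left-spherical null.

In the normal model these tests account for all similar tests, that is, all tests with size $\alpha$ at every $\Sigma$. Indeed, $Y^TY$ is complete and sufficient under $H$, so a similar test satisfies $\int\phi(OY)\,dO=\alpha$ almost everywhere. Averaging it over rotations of the columns gives a rotation test. The power of the latter is the power of $\phi$ averaged over the eigenvectors of $\Sigma$.

For $m\le n$, let $\beta_m$ be the supremum of the power over level-$\alpha$ rotation tests based on the first $m$ rows of $Y$. The supremum is taken separately for each $\Psi$ and each distribution of $Z$. In the normal model, $\beta_m$ is therefore the most that a similar test can guarantee when the eigenvalues of $\Sigma$ are known and its eigenvectors are not.

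**Theorem 1.** *For every $\alpha\in(0,1)$ and $\eta>0$ there is an integer $k=k(\alpha,\eta)$ with the following property. For every $n>k$ and every positive definite $\Psi$ there is an exact level-$\alpha$ rotation test $\phi_\Psi$ such that*
$$\mathrm E[\phi_\Psi(W)]\ \ge\ \beta_{n-k}-\eta$$
*for every $p\ge n$ and every left-spherical $Z$ of rank $n$.*

The proof occupies Sections 3 to 6. One consequence is that the allowance of rows matters at only a bounded number of sample sizes.

**Corollary 1.** *Fix $n$, $p\ge n$, $\Psi$ and the distribution of $Z$, and apply Theorem 1 to the first $m$ rows. For all but at most $k(1+1/\eta)$ values of $m\le n$, the resulting test has power at least $\beta_m-2\eta$.*

*Proof.* A rotation test on $m$ rows is also one on $m+1$ rows, so $\beta_m$ is nondecreasing. Thus $\sum_{m>k}(\beta_m-\beta_{m-k})\le k$, and at most $k/\eta$ terms exceed $\eta$. ∎

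Such exceptional sample sizes do occur. Taking $\Psi$ close to $I$ in the next result gives a shortfall close to $1-\alpha$.

**Proposition 1.** *In the normal model, fix $n\ge2$, $\eta>0$ and $\Psi\ne I$ with $|\Psi|=1$. For all large $p$, every level-$\alpha$ rotation test satisfies*
$$\sup_\Sigma\{\beta_n-\mathrm E[\phi(W)]\}\ \ge\ 1-\alpha-\tfrac12\sqrt{(n-1)(\operatorname{tr}\Psi-n)}-\eta .$$

*Proof.* Let $\Sigma$ have $n-1$ eigenvalues equal to $1$ and the others equal to $s/(p-n+1)$, with $\log s$ drawn uniformly from $[-2a,-a]$. Then $W=W_1+sW_2$, where $W_1$ is Wishart with $n-1$ degrees of freedom and the independent matrix $W_2$ tends to the row covariance as $p\to\infty$.

Describe $W$ by its first $n-1$ rows $Q$ and the Schur complement $S$ of its leading block. The matrix $Q$ is a shift, of order $e^{-a}$, of the corresponding rows $Q_1$ of $W_1$, which have a density. So as $a\to\infty$, the law of $(Q,s,W_2)$ approaches that of $(Q_1,s,W_2)$ in total variation. For fixed $Q$ and $W_2$, the scalar $S$ is smooth in $s$, vanishes at $s=0$, and has a positive derivative there. Hence the conditional law of $\log S$ approaches the uniform law on $[-2a,-a]$ in total variation. These limits are uniform for $W_2$ in compact sets of positive definite matrices.

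Under either hypothesis, then, $W$ is nearly the same randomization of $Q_1$. By Pinsker's inequality we can fix $a$ so that, for large $p$, the power of $\phi$ averaged over $s$ is at most $\alpha+\frac12\{(n-1)(\operatorname{tr}\Psi-n)\}^{1/2}+\eta/2$.

For known $s$, consider the rotation test that rejects for small $|\det(W-s\Psi)|$. Under the alternative this statistic tends to $\det W_1=0$. Its rotated version tends to the absolute value of $\det\{OW_1O^T+s(O\Psi O^T-\Psi)\}$. If $O\Psi O^T\neq\Psi$, this determinant is a nonzero polynomial in the normal vectors that form $W_1$. To see this, choose $v$ with $v^T(O\Psi O^T-\Psi)v\ne0$ and let $OW_1O^T$ be a large multiple of the projection onto $v^\perp$. So the rotated limit is almost surely nonzero, and $\beta_n\to1$ for each $s$. Averaging over $s$ gives the result. ∎

## 3 A test based on smoothed eigenvalue scores

We write $a\lesssim b$ or $a=O(b)$ for a bound with an absolute constant, and $a\asymp b$ for bounds in both directions. The Frobenius norm is $\|\cdot\|$ and the $L^q$ norm is $\|\cdot\|_q$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Throughout, $\varepsilon$ is the reciprocal of a large integer, $N=\varepsilon^{-4}$, and $n\ge N$.

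### 3.1 The scores

Let $x_1\le\dots\le x_n$ be the logarithms of the eigenvalues of a positive definite matrix. Let $n_i(r)=\#\{j:|x_j-x_i|\le r\}$, and let $R_i$ be the smallest $r$ with $n_i(r)\ge N$. Given a floor $h\in(0,1]$, define bandwidths and local densities by
$$\tau_i=\min\{1,\max(h,\varepsilon R_i)\},\qquad \sigma_i=n+\sup_{r\ge\tau_i}\frac{n_i(r)}r,\qquad \mathcal E(h)=\sum_i\sigma_i^2 .$$
These satisfy
$$|\tau_i-\tau_j|\le\varepsilon|x_i-x_j|,\qquad 1/\tau_i\le\varepsilon^3\sigma_i .\tag{2}$$
The second inequality holds because either $n_i(\tau_i/\varepsilon)\ge N$ or $\tau_i=1$.

Put $\zeta_j=x_j+\mathrm i\tau_j$. The score of the $i$th eigenvector is
$$g_i=\sum_j\operatorname{Re}\coth\frac{x_i-\zeta_j}2=\sum_j\frac{\sinh(x_i-x_j)}{\cosh(x_i-x_j)-\cos\tau_j}.$$
To describe the power, let $z_j=\exp(x_j+\mathrm i\tau_j/2)$ and define
$$\nu(y)=\frac1\pi\sum_j\frac{\operatorname{Im}z_j}{|y-z_j|^2},\qquad M=\frac{n^3}3+\frac{4\pi^2}3\int_{\mathbb R} y^2\nu(y)^3\,dy .\tag{3}$$
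Thus $\nu$ is a Cauchy kernel estimate of the eigenvalue density, with total mass $n$. We also use
$$F(z)=\sum_j\frac{z+\bar z_j}{z-\bar z_j},\qquad F_i=F(z_i),\qquad V=\sum_i(\operatorname{Re}F_i)^2 .$$
Note that $\operatorname{Re}F_i$ is $g_i$ with $\tau_j$ replaced by $(\tau_i+\tau_j)/2$. By antisymmetry, $\sum_i\operatorname{Re}F_i=0$.

**Lemma 1.** *We have $2M=n^3-\sum_i\operatorname{Re}(F_i^2)$, $\ V\le M$, and $\sum_i|F_i|^2\le4M$.*

*Proof.* The function $F$ is bounded and analytic in the upper half-plane, with $F(0)=-n$, $F(\infty)=n$, and $\operatorname{Im}F(y)=-2\pi y\nu(y)$ for real $y$. Let $P=\int(\operatorname{Re}F)^2\nu$ and $Q=\int(\operatorname{Im}F)^2\nu$. Contour integration gives
$$\int\operatorname{Im}\{F(y)^3\}\,\frac{dy}y=\pi\{F(0)^3-F(\infty)^3\}.$$
This says that $3P-Q=n^3$, and so $P=M$. Since $\nu$ is the sum of the Poisson kernels at the $z_i$, we have $P-Q=\sum\operatorname{Re}(F_i^2)$, which gives the identity. Jensen's inequality for each kernel gives $V\le P$. Finally, $\sum|F_i|^2=2V+2M-n^3$. ∎

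Let $d_{ij}=|x_i-x_j|+\tau_i$, so that $d_{ij}\asymp d_{ji}$, and let $S_i=n+\sum_jd_{ij}^{-1}$.

**Lemma 2.** *For every set of eigenvalues and every floor:*

*(a) $\sum_jd_{ij}^{-2}\lesssim\sigma_i/\tau_i\le\varepsilon^3\sigma_i^2$;*

*(b) $\sum_j|\tau_i-\tau_j|\,d_{ij}^{-2}\lesssim\sqrt\varepsilon\,\sigma_i$ and $\sum_j(\tau_i+\tau_j)\,d_{ij}^{-2}\lesssim\sigma_i$;*

*(c) $\mathcal E(h)\asymp M$;*

*(d) $S_i^3\lesssim\sigma_i^2(M/\tau_i)^{1/3}$ and $\sigma_i\lesssim S_i\lesssim(M/\tau_i)^{1/3}\lesssim\varepsilon^{3/2}\sqrt M$.*

*Proof.* Part (a) follows by summing over dyadic ranges of distance.

For (b), the terms with $|x_i-x_j|\le\tau_i/\varepsilon$ are at most $\varepsilon/d_{ij}$, and they sum to $O(\varepsilon\log(1/\varepsilon)\sigma_i)$. The other terms with $\tau_j\le\tau_i$ sum to $O(\varepsilon\sigma_i)$. For each remaining $j$ we have $\tau_j>h$, and so $\tau_j\le\varepsilon R_j$. The open interval $J_j$ with center $x_j$ and radius $\tau_j/\varepsilon$ then contains fewer than $N$ points. It follows that no real number lies in more than $2N$ of these intervals. Also
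$$\frac{\tau_j}{d_{ij}^2}\lesssim\varepsilon\int_{J_j}\frac{dy}{(|y-x_i|+\tau_i/\varepsilon)^2}.$$
These terms therefore sum to $O(\varepsilon^2N/\tau_i)=O(\varepsilon\sigma_i)$. The second claim in (b) follows from the first and from (a).

For (c), let $\mu(x)=e^x\nu(e^x)$, so that $\int\mu^3\lesssim M$. The $j$th summand of $\mu$ is $\gtrsim1/\tau_j$ within distance $\tau_j$ of $x_j$. For $r\ge\tau_i$, every point counted by $n_i(r)$ has $\tau_j\le2r$, whence
$$n_i(r)\lesssim\int_{x_i-3r}^{x_i+3r}\mu\ \lesssim\ M^{1/3}r^{2/3}.\tag{4}$$
Let $\mu^*$ be the uncentered Hardy–Littlewood maximal function. By the first inequality in (4), $\sigma_i-n\lesssim\mu^*(x)$ whenever $|x-x_i|\le\tau_i$. The maximal inequality in $L^3$ now gives $\sum(\sigma_i-n)^2\lesssim\int(\mu^*)^2\mu\lesssim M$. Conversely, $|\operatorname{Im}F_i|\lesssim\sigma_i$ by (b), so Lemma 1 gives $M\lesssim\mathcal E(h)$.

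For (d), (4) gives $n_i(r)/r\lesssim\sigma_i^{2/3}(M/r)^{1/9}$. Summing over $r=\tau_i,2\tau_i,4\tau_i,\dots$ and using $n^3\lesssim M$ proves the first claim. The bound $\sigma_i\lesssim S_i$ is immediate. Finally, (4) and (2) give $\sigma_i^3\lesssim M/\tau_i\le\varepsilon^3M\sigma_i$, from which the rest follows. ∎

For $|\operatorname{Im}\zeta|\le2$ we have $|\coth(\zeta/2)|\asymp1+1/|\zeta|$, and the derivative of $\coth(\zeta/2)$ is $O(|\zeta|^{-2})$. Define
$$C(\zeta)=\operatorname{diag}\{\coth((x_j-\zeta)/2):j\le n\},\qquad C_i=C(\zeta_i).$$
Lemma 2 then implies
$$|g_i-\operatorname{Re}F_i|+|\operatorname{tr}C_i+F_i|\lesssim\sqrt\varepsilon\,\sigma_i,\qquad\|C_i\|^2\lesssim\varepsilon^3\sigma_i^2,\qquad|F_i|\lesssim\varepsilon^{3/2}\sqrt M .\tag{5}$$

### 3.2 Traces of randomly rotated matrices

Let $u_1,\dots,u_n$ be the columns of $U$. For $i\ne j$, let $\partial_{ij}$ denote differentiation along the rotation for which $\partial_{ij}u_i=u_j$ and $\partial_{ij}u_j=-u_i$. By invariance of the uniform distribution, $\mathrm E[f_1\,\partial_{ij}f_2]=-\mathrm E[f_2\,\partial_{ij}f_1]$.

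**Lemma 3.** *Let $A$ be real symmetric and $G$ complex symmetric, both with trace zero, and let $D=U^TAU$.*

*(a) $\|\operatorname{tr}\{(DG)^j\}\|_4\lesssim(\|A\|\|G\|/n)^j$ for $j=1,2$.*

*(b) If $G$ is real, $f=\operatorname{tr}(DG)$ has mean zero and variance $2\|A\|^2\|G\|^2/\{(n-1)(n+2)\}$.*

*(c) If $G$ is real and diagonal, the $L^1$ Wasserstein distance from $f$ to the normal law with the same mean and variance is $O(\|A\|\max_i|G_{ii}|/n)$.*

Since $\operatorname{tr}D=0$, the bound in (a) for $j=1$ does not require $\operatorname{tr}G=0$.

*Proof.* By the Weingarten formula (Collins and Śniady, 2006), the expectation of a product of $2m$ entries of $U$ is a sum over pairings of the row indices and pairings of the column indices. For fixed $m$ its coefficients are $O(n^{-m})$. Take $m=4j$. Each term of the fourth absolute moment is then a coefficient times a product of traces of powers of $A$ and traces of words in $G$ and $\bar G$. Traces of length one vanish, and longer traces are bounded by the product of the Frobenius norms of their factors. This proves (a).

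Part (b) is Schur orthogonality on the traceless symmetric matrices, which have dimension $(n-1)(n+2)/2$.

For (c) we follow Meckes (2009). Direct calculation gives $\sum_{i<j}\partial_{ij}^2f=-2nf$. Hence $\mathrm E[f\psi(f)]=\mathrm E[v\,\psi'(f)]$ for smooth $\psi$, where
$$v=\frac2n\left[\operatorname{tr}(D^2G^2)-\operatorname{tr}\{(DG)^2\}\right].$$
Stein's method bounds the distance by $\mathrm E|v-\mathrm Ev|/(\mathrm Ef^2)^{1/2}$. Apply (a), using the traceless parts of $A^2$ and $G^2$ for the first term. This gives $\mathrm E|v-\mathrm Ev|\lesssim n^{-2}\|A\|^2\|G\|\max|G_{ii}|$. ∎

### 3.3 The test for nearby alternatives

The scale of $\Psi$ can be absorbed into $Z$. We therefore measure the alternative by $\theta=\theta(\Psi)$, the Frobenius norm of the traceless part of $\log\Psi$. Until Section 6 we assume that
$$0<\theta\le\rho/\sqrt n\tag{6}$$
for a constant $\rho$, and that $n$ is large in terms of $\rho$ and $\varepsilon$.

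Scale $\Psi$ so that $A=(\Psi-I)(\Psi+I)^{-1}=\tanh(\frac12\log\Psi)$ has trace zero. Expanding $\tanh$ shows that $\|A\|=\frac\theta2\{1+O(\theta^2)\}$. Put
$$B=A(I-A^2)^{-1},\qquad\delta=\sqrt2\,\|A\|/n .$$

The floor keeps the bandwidths large relative to the effect of $\Psi$. Let $h_*$ solve
$$h=\delta\{N\delta^2\mathcal E(h)\}^4 .\tag{7}$$
The function $\mathcal E(h)$ is nonincreasing and $h^2\mathcal E(h)$ is nondecreasing, so there is at most one solution. Since $n^3\le\mathcal E(h)$ and $\mathcal E(1/2)\le9n^3$, there is one with $h_*\le1/2$ when $n$ is large.

Draw $\omega$ uniformly from $[0,1]$, and let $h$ be the smallest number of the form $2^{j+\omega}$, $j\in\mathbb Z$, that is at least $h_*$. All quantities are now computed with this floor. Put
$$t=\delta\sqrt M .$$
By (3) and Lemma 2(c), $t\ge\theta\sqrt n/3$ and $h\asymp\delta N^4t^8$. Lemma 2(d) then gives
$$\delta^3\sum_iS_i^3\ \lesssim\ \min\{\varepsilon^5,\ \varepsilon^{3/2}t^3\}\ \le\ \varepsilon^{3/2}t^2 .\tag{8}$$

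Compute these quantities from the eigenvalues of the observed $W$. Let $g(W)$ be the matrix obtained from $W$ by replacing its eigenvalues with the scores $g_i$. With an independent standard normal variable $\xi$, the test statistic is
$$T=\frac{\operatorname{tr}\{B\,g(W)\}+\delta(M-V)^{1/2}\xi}{t}.\tag{9}$$
The added noise makes the null variance nearly one for every spectrum. We reject when $T$ exceeds its conditional $1-\alpha$ null quantile given $\omega$ and the eigenvalues, randomizing at ties. This is an exact rotation test.

## 4 Power of the test

Condition on $\Lambda$ in (1). In this section, plain symbols are computed from $W_0$ and symbols with a tilde are computed from the observed $W$. Let $D=U^TAU$ and define
$$\kappa_i=\big\||C_i|^{1/2}D|C_i|^{1/2}\big\|,\qquad I_i=\{j:|x_j-x_i|\le8\tau_i/\varepsilon\},\qquad\gamma_i=\frac{\|D_{I_iI_i}\|}{\tau_i}+\frac{\kappa_i^2}\varepsilon .$$
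Lemma 3 gives $\|D_{jl}\|_4\lesssim\delta$. So for each $\omega$,
$$\|\kappa_i\|_4\lesssim\delta S_i,\qquad\big\|\,\|D_{I_iI_i}\|/\tau_i\big\|_4\lesssim\delta\sigma_i/\varepsilon .\tag{10}$$
The entries of $|C_i|$ on $I_i$ are $\gtrsim\varepsilon/\tau_i$, and so $\gamma_i\lesssim\kappa_i/\varepsilon$ whenever $\kappa_i\le1$.

We first show that $W$ and $W_0$ give nearly the same smoothing.

**Lemma 4.** *There is an event $\mathcal G$, of probability $1-O(\sqrt\varepsilon)$ over $U$ and $\omega$, on which $\max\kappa_i\le\varepsilon^{3/2}$,*
$$|\tilde\zeta_i-\zeta_i|\lesssim\gamma_i\tau_i\ \text{ for all }i,\qquad|\tilde M-M|+|\tilde V-V|\lesssim\sqrt\varepsilon\,M .$$

*Proof.* By (8), (10) and Markov's inequality, $\max\kappa_i\le\varepsilon^{3/2}$ with probability $1-O(\sqrt\varepsilon)$. Assume this holds, so that $\gamma_i\lesssim\sqrt\varepsilon$.

Let $H_y=\operatorname{diag}\{\tanh((x_j-y)/2)\}$. For positive definite $P$ and $Q$, the matrices $P-Q$ and $Q^{-1}-P^{-1}$ have the same inertia. Taking $P=I+e^{-y}W_0$ and $Q=I+\Psi^{-1}$ shows that $W-e^yI$ has the same inertia as $H_y+D$.

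Fix $i$, write $I=I_i$, and suppose that $|y-x_i|\le4\tau_i/\varepsilon$. Outside $I$ the entries of $|H_y|$ are $\gtrsim$ those of $|C_i|^{-1}$. For a vector $v$, let $q=\sum_{j\notin I}|H_y|_{jj}v_j^2$. Splitting $D$ into blocks gives
$$|v^TDv|\le\|D_{II}\||v_I|^2+O\big(\kappa_i\sqrt{\tau_i/\varepsilon}\big)|v_I|\sqrt q+O(\kappa_i)\,q\ \le\ a_i|v_I|^2+q/2,$$
where $a_i=O(\gamma_i\tau_i)$. Thus $H_y+D$ is positive definite on the coordinates with $x_j>y+3a_i$, and negative definite on those with $x_j<y-3a_i$. It follows that
$$|\tilde x_j-x_j|\le3a_i\quad\text{whenever }|x_j-x_i|\le3\tau_i/\varepsilon .\tag{11}$$

Using (11) with $j=i$ for every index, and then (2), shows that each distance $|x_j-x_i|$ changes by $O(\sqrt\varepsilon\,d_{ij})$. If $\varepsilon R_i\le2\tau_i$, this and (11) give $|\tilde R_i-R_i|\le6a_i$. Otherwise both $\varepsilon R_i$ and $\varepsilon\tilde R_i$ exceed one. So at any common floor the $i$th bandwidth changes by at most $6\varepsilon a_i$.

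The same bounds give $\tilde{\mathcal E}(h')=\{1+O(\sqrt\varepsilon)\}\mathcal E(h')$ for all $h'\in[h/4,1]$. By monotonicity in (7), $\tilde h_*=\{1+O(\sqrt\varepsilon)\}h_*$. Hence $\tilde h=h$ unless $\log_2h_*-\omega$ is within $O(\sqrt\varepsilon)$ of an integer. Excluding that event gives the bound on $\tilde\zeta_i$. Lemma 2(b) then gives $|\tilde F_i-F_i|\lesssim\sqrt\varepsilon\,\sigma_i$, and Lemmas 1 and 2(c) give the bounds on $\tilde M$ and $\tilde V$. ∎

**Theorem 2.** *Let $\alpha$ and $\eta$ be given. If $\varepsilon\le\varepsilon_0(\alpha,\eta)$, $n\ge n_0(\varepsilon,\rho)$ and (6) holds, then for every $\Lambda$ the conditional power of the test (9) is at least*
$$\mathrm E_\omega[\Phi(t-z_\alpha)]-\eta,$$
*where $t$ is computed from $\Lambda$ and $\omega$.*

*Proof.* Let
$$f=\sum_i(\operatorname{Re}F_i)D_{ii},\qquad T_0=\{f+\delta(M-V)^{1/2}\xi\}/t .$$
By Lemma 3 and (5), for each $\omega$ the variable $T_0$ is within $O(\sqrt\varepsilon)$ of $N(0,1)$ in Wasserstein distance, and
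$$\mathrm E\Big|\sum g_iD_{ii}-f\Big|\lesssim\sqrt\varepsilon\,t .\tag{12}$$

First consider the null. The nuclear norm of $B-A$ is $O(\theta^3)$, so
$$\mathrm E|\operatorname{tr}\{(B-A)g(W_0)\}|\lesssim\theta^3\sum|g_i|/n\lesssim t\rho^2/\sqrt n .$$
Thus the null distribution of $T$ is within $O(\sqrt\varepsilon)$ of $N(0,1)$, for every spectrum and every $\omega$. The critical values therefore tend to $z_\alpha$ uniformly as $\varepsilon\to0$.

Now consider the alternative. Let $C=(W_0+e^\zeta)(W_0-e^\zeta)^{-1}=UC(\zeta)U^T$. Substituting $\Psi=(I-A)^{-1}(I+A)$ gives
$$(\Psi W_0+e^\zeta)(\Psi W_0-e^\zeta)^{-1}=(I-A)^{-1}\{A+(I-A^2)C(I+AC)^{-1}\}(I-A).$$
Since $W=\Psi^{-1/2}(\Psi W_0)\Psi^{1/2}$ and $B$ commutes with $\Psi$, we obtain
$$\operatorname{tr}\{B\,g(W)\}=n\operatorname{tr}(BA)+\sum_i\operatorname{Re}\psi(\tilde\zeta_i),\qquad\psi(\zeta)=\operatorname{tr}\big[DC(\zeta)\{I+DC(\zeta)\}^{-1}\big].\tag{13}$$

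On the disc $|\zeta-\zeta_i|\le\tau_i/2$, the matrix $DC(\zeta)$ is similar to one with Frobenius norm $O(\kappa_i)$. So on $\mathcal G$, the analytic function $\psi(\zeta)-\operatorname{tr}\{DC(\zeta)\}$ is $O(\kappa_i^2)$ on this disc. Let $L_i$ be the average of $\tau_i|\operatorname{tr}\{DC'(\zeta)\}|$ over the boundary of the disc. Lemmas 2(a) and 3 give $\|L_i\|_4\lesssim\varepsilon^{3/2}\delta\sigma_i$. Cauchy's formula, Lemma 4 and the geometric series give
$$\psi(\tilde\zeta_i)=\operatorname{tr}(DC_i)-\operatorname{tr}\{(DC_i)^2\}+O\{\kappa_i^3+\gamma_i(L_i+\kappa_i^2)\}.$$
By (8), (10) and Hölder's inequality, the sum of the remainders has expectation on $\mathcal G$ of order at most
$$\sum_i\frac{\delta\sigma_i}\varepsilon\,\varepsilon^{3/2}\delta\sigma_i+\frac{\delta^3}\varepsilon\sum_iS_i^3\ \lesssim\ \sqrt\varepsilon\,t^2 .$$

The real parts of the linear terms sum to $\sum g_iD_{ii}$. For the quadratic terms, split $C_i$ into its scalar and traceless parts. Lemma 3(a) gives
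$$\mathrm E\Big|\operatorname{tr}\{(DC_i)^2\}-\frac{\delta^2}2(\operatorname{tr}C_i)^2\Big|\lesssim\delta^2\big(|\operatorname{tr}C_i|\,\|C_i\|+\|C_i\|^2\big).$$
By (5) and Lemma 1, these errors sum to $O(\sqrt\varepsilon\,t^2)$. So do the errors from replacing $(\operatorname{tr}C_i)^2$ by $F_i^2$. Also $n\operatorname{tr}(BA)=\frac12\delta^2n^3\{1+O(\theta^2)\}$. Up to errors of the same order, the nonrandom part of (13) is therefore
$$\frac{\delta^2}2\Big\{n^3-\sum_i\operatorname{Re}(F_i^2)\Big\}=\delta^2M=t^2 .$$

Together with (12), this shows that (13) equals $f+t^2$ plus an error whose absolute expectation on $\mathcal G$, given $\omega$, is $O(\sqrt\varepsilon\,(t+t^2))$. Lemma 4 controls the other terms in (9), and we obtain
$$\mathrm E\big[\,|T-T_0-t|\,1_{\mathcal G}\mid\omega\big]\lesssim\varepsilon^{1/4}(1+t).$$
Hence $T\ge T_0+t-\varepsilon^{1/8}(1+t)$ except with probability $O(\varepsilon^{1/8})$. The resulting loss relative to $\Phi(t-z_\alpha)$ tends to zero with $\varepsilon$, uniformly in $t\ge0$. ∎

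## 5 An upper bound when rows are omitted

A competitor that knows $\Lambda$ and sees all of $W$ can check whether $\Psi^{-1}W$ has exactly those eigenvalues. We now show that this advantage disappears when a few rows are omitted. The reason is that an infinitesimal change in the leading block of $W_0$ can be produced by rotating $U$ with $\Lambda$ held fixed.

Continue to condition on $\Lambda$, and fix $\omega$. Let $\Psi_1$ be the leading $(n-k)\times(n-k)$ block of $\Psi$. Let $\Delta$ be the traceless part of $\log\Psi_1$, padded with zeros to size $n\times n$. Eigenvalue interlacing gives $\|\Delta\|\le\theta$. In this section put
$$D=U^T\Delta U/2,\qquad f=\sum_i(\operatorname{Re}F_i)D_{ii}.$$

**Lemma 5.** *Suppose that $t\le t_0$, that $k$ is large in terms of $\varepsilon$ and $t_0$, and that $n\ge2k$. If $\phi$ is a smooth $[0,1]$-valued function of the leading block, then*
$$\left|\frac d{ds}\mathrm E[\phi(e^{s\Delta/2}W_0e^{s\Delta/2})]\Big|_{s=0}-\mathrm E[\phi(W_0)f]\right|\le O(\varepsilon t_0)+\frac{c(\varepsilon,t_0)}{\sqrt k}.$$

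*Proof.* Let $\Gamma=U^T\nabla\phi(W_0)U$, where $\nabla\phi$ is the symmetric gradient. The derivative equals $\sum_{i,j}(\lambda_i+\lambda_j)\mathrm E[\Gamma_{ij}D_{ij}]$. Since $\partial_{ij}\phi=2(\lambda_i-\lambda_j)\Gamma_{ij}$, integration by parts gives
$$\mathrm E[\Gamma_{ij}\Theta]=-\frac{\mathrm E[\phi\,\partial_{ij}\Theta]}{2(\lambda_i-\lambda_j)}\qquad\text{if }\lambda_i\ne\lambda_j .\tag{14}$$

We divide each term of the derivative into two parts. With $\bar\tau_{ij}=(\tau_i+\tau_j)/2$, let
$$c_{ij}=\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j},\qquad w^\circ_{ij}=\frac{\sin^2(\bar\tau_{ij}/2)}{\sinh^2((x_i-x_j)/2)+\sin^2(\bar\tau_{ij}/2)} .$$
Then $\operatorname{Re}F_i=\sum_jc_{ij}(1-w_{ij}^\circ)$, where terms with $\lambda_j=\lambda_i$ are omitted. Let $w_{ij}=w^\circ_{ij}$ if $|x_i-x_j|\le\min(\tau_i,\tau_j)/(2\varepsilon)$, and let $w_{ij}=0$ otherwise. In the latter case $\tau_i+\tau_j\le5\varepsilon|x_i-x_j|$, so $|c_{ij}|w^\circ_{ij}\lesssim\varepsilon(\tau_i+\tau_j)/d_{ij}^2$. By Lemma 2(b),
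$$\sum_j|c_{ij}|(w_{ij}^\circ-w_{ij})\lesssim\varepsilon\sigma_i .\tag{15}$$

*The part with weights $1-w_{ij}$.* Since $\partial_{ij}D_{ij}=D_{jj}-D_{ii}$, (14) shows that this part equals
$$\mathrm E\Big[\phi\sum_iD_{ii}\sum_jc_{ij}(1-w_{ij})\Big].$$
By (15) and Lemma 3, it is $\mathrm E[\phi f]+O(\varepsilon t)$.

*The part with weights $w_{ij}$.* By symmetry this part is $2\sum_{i,j}w_{ij}\lambda_i\math\!\,\mathrm E[\Gamma_{ij}D_{ij}]$. Row $i$ of $w$ is supported on
$$J_i=\{j:|x_j-x_i|\le\tau_i/(2\varepsilon)\}.$$
If $\tau_i>h$ then $|J_i|<N$. If $\tau_i=h$ then $|J_i|\le\sigma_ih/\varepsilon\lesssim N^4t^9/\varepsilon$. So $|J_i|\le K$ for a constant $K=K(\varepsilon,t_0)$.

Let $P=U^T\Pi U$, where $\Pi$ projects onto the last $k$ coordinates. Because $\phi$ ignores the last $k$ rows and columns, we have $\Gamma P=0$. Solving the $i$th row of this equation for the entries in $J=J_i$ gives
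$$\Gamma_{ij}=-\sum_{l\notin J}\Gamma_{il}\,\pi^i_{lj}\quad(j\in J),\qquad\text{where }\pi^i_l=P_{JJ}^{-1}P_{Jl}.$$
Only separated pairs $(i,l)$ now appear, so (14) applies. Put $b_{il}=\lambda_i/(\lambda_i-\lambda_l)$ and $\chi^i_{l}=\partial_{il}\pi^i_{l}$. This part of the derivative equals $\mathrm E[\phi\mathcal R]$, where
$$\mathcal R=\sum_i\sum_{j\in J_i}\sum_{l\notin J_i}w_{ij}b_{il}\big\{D_{ij}\chi^i_{lj}+(1+1_{i=j})D_{lj}\pi^i_{lj}\big\}.\tag{16}$$
With $e_i$ denoting the $i$th coordinate vector of $\mathbb R^J$, differentiation gives
$$\chi^i_l=(P_{ll}-P_{lJ}\pi^i_l)P_{JJ}^{-1}e_i-e_i-\pi^i_{li}\,\pi^i_l .$$

Both $\pi_l^i$ and $\chi_l^i$ depend only on the block of $P$ indexed by $J\cup\{l\}$. They are unchanged when that block is rescaled, and they vanish when it is the identity. The block has the distribution of $(Q_1+Q_2)^{-1/2}Q_1(Q_1+Q_2)^{-1/2}$, for independent standard Wishart matrices with $k$ and $n-k$ degrees of freedom. After multiplication by $n/k$, it is within $O_K(k^{-1/2})$ of the identity in any fixed $L^q$ norm, and for large $k$ its inverse is bounded in that norm. Therefore
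$$\mathrm E[(\pi^i_{lj})^2]+\mathrm E[(\chi^i_{lj})^2]=O_K(1/k).\tag{17}$$
This also justifies the use of (14), since almost every rotation orbit avoids the set where $P_{JJ}$ is singular.

Write (16) as $\sum_{j,l}G_{jl}D_{jl}$, where $G$ depends only on $P$. Rotating the first $n-k$ coordinates leaves $P$ fixed. Lemma 3(b) in dimension $n-k\ge n/2$ therefore gives $\mathrm E\mathcal R^2\lesssim\delta^2\mathrm E\|G\|^2$.

For fixed $i$ and $j$, the variables $\chi^i_{lj}$, $l\notin J_i$, are exchangeable. Hence
$$\mathrm E\Big(\sum_lb_{il}\chi^i_{lj}\Big)^2\le O_K(1/k)\Big\{\Big(\sum_lb_{il}\Big)^2+\sum_lb_{il}^2\Big\}.$$
In the second term of (16), at most $K$ values of $i$ contribute to each $D_{lj}$, because $w$ is symmetric. By (17), that term contributes $O_K(1/k)\sum_{i,l}b_{il}^2$ to the bound on $\mathrm E\|G\|^2$.

Finally, $b_{il}=(1+c_{il})/2$. So (2), (15) and Lemma 2(a) give
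$$\Big|\sum_{l\notin J_i}b_{il}\Big|\lesssim|F_i|+K\sigma_i,\qquad\sum_{l\notin J_i}b_{il}^2\lesssim\sigma_i^2 .$$
Thus $\mathrm E\|G\|^2=O_K(M/k)$ and $\mathrm E\mathcal R^2=O_K(t^2/k)$. ∎

**Theorem 3.** *Let $\alpha$, $\eta$ and $\rho$ be given, and let $\varepsilon\le\varepsilon_1(\alpha,\eta)$. There is a $k_0=k_0(\alpha,\eta,\varepsilon,\rho)$ such that the following holds under (6) whenever $k\ge k_0$ and $n\ge2k$. For every $\Lambda$ and $\omega$, every level-$\alpha$ rotation test based on the first $n-k$ rows has conditional power at most*
$$\Phi(t-z_\alpha)+\eta .$$

*Proof.* Choose $t_0$ with $\Phi(t_0-z_\alpha)\ge1-\eta$. We may assume that $t\le t_0$.

Given $\Lambda$, the leading block of $W$ has the distribution of a constant multiple of the leading block of $e^{\Delta/2}W_0e^{\Delta/2}$. Absorb the constant into the test $\phi$, and let
$$b(s)=\mathrm E[\phi(e^{s\Delta/2}W_0e^{s\Delta/2})].$$
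The power is $b(1)$. Also $b(0)\le\alpha$, since the leading block of $W_0$ is orthogonally invariant. By $L^1$ approximation under these two distributions, we may take $\phi$ to be smooth.

By Lemma 3 and (5), $f$ can be coupled with $t'\xi$, where $\xi$ is standard normal and $0\le t'\le t$, with $L^1$ error $O(\varepsilon t_0)$. Any $[0,1]$-valued variable $X$ with mean $b$ satisfies $\mathrm E[X\xi]\le\Phi'(\Phi^{-1}(b))$. Applying Lemma 5 to $\phi(e^{s\Delta/2}\,\cdot\,e^{s\Delta/2})$ for each $s$ gives
$$b'(s)\le t\,\Phi'(\Phi^{-1}(b(s)))+e,\qquad e=O(\varepsilon t_0)+c(\varepsilon,t_0)/\sqrt k .$$
While $\alpha\le b(s)\le1-\eta/2$, the derivative of $\Phi^{-1}(b(s))$ is thus at most $t+c'e$, where $c'$ depends only on $\alpha$ and $\eta$. Hence $b(1)\le\Phi(t-z_\alpha+c'e)+\eta/2$. Take $\varepsilon$ small, and then $k_0$ large. ∎

## 6 Distant alternatives

It remains to remove condition (6). If $\Psi$ is far from the identity, it can be distinguished from several of its own rotations by the tests already constructed. The null distribution cannot favor any one of these rotations.

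**Lemma 6.** *Given $\alpha$ and $\eta$, there are constants $\rho$ and $n_1$ with the following property. If $n\ge n_1$ and $\theta(\Psi)>\rho/\sqrt n$, then some exact level-$\alpha$ rotation test has power at least $1-\eta$ for every $\Lambda$.*

*Proof.* Let $J=\lceil1/\alpha\rceil$ and $\eta'=\eta/(2J)$. Choose $\rho_0>0$ with $\Phi(\rho_0/3-z_{\eta'})\ge1-\eta'/2$, and put $\rho=J\rho_0$.

Pair the eigenvectors of the $i$th largest and $i$th smallest eigenvalues of $\Psi$, and let $b_i$ be the difference of their log eigenvalues. Let $O_s$ rotate each of these planes by the angle $s$, and put $\Psi_s=O_s\Psi O_s^T$. A $2\times2$ calculation gives
$$d(s)^2\equiv\|\log(\Psi_s^{-1/2}\Psi\Psi_s^{-1/2})\|^2=8\sum_i\operatorname{arsinh}^2\{\sinh(b_i/2)\sin s\}.$$
So $d$ is continuous and increasing on $[0,\pi/2]$, with $d(\pi/2)^2=2\sum b_i^2\ge\theta^2$. It is subadditive, because it is the affine-invariant distance from $\Psi$ to $\Psi_s$.

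Choose $s_0\le\pi/2$ with $d(s_0)=\rho_0/\sqrt n$. Subadditivity forces $Js_0\le\pi/2$, and so
$$\rho_0\le\sqrt n\,d(js_0)\le\rho,\qquad j=1,\dots,J.$$

Apply Theorem 2, at level $\eta'$ and tolerance $\eta'/2$, to the data whitened by $\Psi_{js_0}$. Since $t\ge\rho_0/3$, this gives events $E_j$ that have probability at least $1-\eta'$ under $\Psi$ and at most $\eta'$ under $\Psi_{js_0}$, for every $\Lambda$. We hold the auxiliary randomization fixed when rotating. Reject on the event
$$\mathcal A=\{W\in E_j\text{ and }O_{js_0}WO_{js_0}^T\notin E_j\text{ for all }j=1,\dots,J\}.$$
Under $\Psi$, this event has probability at least $1-2J\eta'=1-\eta$. Its rotations by $O_0,O_{s_0},\dots,O_{Js_0}$ are disjoint, so its probability under any orthogonally invariant distribution is at most $1/(J+1)<\alpha$. Additional randomized rejection makes the test exact. ∎

*Proof of Theorem 1.* We may assume that $\eta<1$. Choose $\rho$ and $n_1$ from Lemma 6. Then choose $\varepsilon$ and $k_0$ so that Theorems 2 and 3 hold with tolerance $\eta/2$ for all $n\ge2k_0$, and so that $2k_0\ge n_1$. Put $k=2k_0$.

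If $\theta=0$, take $\phi_\Psi=\alpha$. If $\theta>\rho/\sqrt n$, use Lemma 6. Otherwise use the test (9). Averaging Theorems 2 and 3 over $\Lambda$ and $\omega$ gives
$$\beta_{n-k}-\frac\eta2\ \le\ \beta_{n-k_0}-\frac\eta2\ \le\ \mathrm E[\Phi(t-z_\alpha)]\ \le\ \mathrm E[\phi_\Psi(W)]+\frac\eta2 .\tag{18}$$
None of these choices depends on $p$ or on the distribution of $Z$. ∎

## 7 Discussion

For alternatives satisfying (6), the inequalities (18) describe the attainable power as well as the cost of adaptation. A sample of $m$ independent and identically distributed normal columns has local noncentrality $m\theta^2/2$, while $t^2$ is approximately $(M/n^2)\,\theta^2/2$. So $M/n^2$, which is computed from the sample eigenvalues by (3), serves as an effective number of independent columns. The proof of Theorem 1 conditions on $\Lambda$ throughout. It therefore uses neither normality nor moment conditions, and the competitor may even be told the realized eigenvalues of $ZZ^T$.

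The test is designed for one alternative. Hoff's (2016) results already suggest that some commitment about the eigenvectors of $\Psi$ is needed, but our construction also uses its magnitude. We have not shown that the same cost suffices for composite alternatives, such as dependence within an unspecified pair of rows. The comparison is also limited to rotation tests. In the normal model this covers every similar test, with power averaged over the eigenvectors of $\Sigma$. It does not cover all tests whose size varies with $\Sigma$.

Finally, the value of $k$ supplied by the proof is very large, and the constants in the test were chosen for ease of analysis. Proposition 1 excludes $k=0$, but we do not know whether, in the normal model, $k$ must grow as $\eta$ tends to zero.
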